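# Lexicographical polytopes by one exchange argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the integer points of an integer box that lie lexicographically between two of them has an explicit linear description, due to Gupte and reproved by Barbato, Grappe, Lacroix and Pira. This note gives a short, self-contained proof. Each point of the box is written as a convex combination of integer points of minimum variance. One exchange shows that this combination respects every lexicographical bound whose inequalities the point satisfies.

*Keywords:* Lexicographical polytopes, linear description, exchange argument.

Let $\ell\le u$ be points of $\mathbb Z^n$, let $V$ be the set of integer points of the box $[\ell,u]$, and let $r,s\in V$. Write $y\prec_i z$ when $y_i<z_i$ and $y_j=z_j$ for all $j<i$. Write $y\prec z$ when this holds for some $i$, and $y\preccurlyeq z$ when $y\prec z$ or $y=z$. In the terminology of [3], the *lexicographical polytope* is

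$$P^{r\preccurlyeq s}_{\ell,u}=\operatorname{conv}\{y\in V: r\preccurlyeq y\preccurlyeq s\}.$$

Keeping only the condition $y\preccurlyeq s$ gives the *top-lexicographical polytope* $P^{\preccurlyeq s}_{\ell,u}$. Keeping only $r\preccurlyeq y$ gives the *bottom-lexicographical polytope* $P^{r\preccurlyeq}_{\ell,u}$.

These polytopes are tied to superdecreasing knapsacks, because a single linear function orders $V$ lexicographically [3, 6]. Set $a_i=1+\sum_{j>i}a_j(u_j-\ell_j)$ for $i=n,\dots,1$. If $y,z\in V$ and $y\prec_i z$, then $az-ay\ge a_i-\sum_{j>i}a_j(u_j-\ell_j)=1$. This proves the following.

**Observation 1.** *The vector $a$ is positive, and $ay<az$ for all $y,z\in V$ with $y\prec z$.*

For the 0/1 cube, the description with one bound goes back to Laurent and Sassano [7]; see also [5, 9]. The description with two bounds is due to Muldoon, Adams and Sherali [9] and to Angulo, Ahmed and Dey [2]. Gupte [6] settled both questions for general boxes. Adams, Belotti and Shen [1] also described top-lexicographical polytopes, and Conforti, De Santis, Di Summa and Rinaldi [4] gave a direct proof for one bound in an orthant.

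The closest works are [6] and the later proof of Barbato, Grappe, Lacroix and Pira [3]. Both begin with one bound. Gupte analyses the optimal solutions of a dynamic program, while Barbato et al. project a flow formulation and then determine the vertices of a submissive by induction. Both then need a second argument to combine the two bounds, with cases according to the gap between the leading coordinates of $r$ and $s$.

This note proves the full result (Theorem 6 and Corollary 7) with no extended formulation, no analysis of vertices or facets, and no induction on the dimension. The idea is to decompose a point of the box *without reference to $r$ or $s$*. The same decomposition then serves both bounds, so the second argument is no longer needed.

Two ingredients are borrowed. The coefficient identity behind Lemma 3, and the tight points it reveals, appear in [6, Observation 1 and Proposition 6]; the identity is reproved below. Moving two points of a decomposition towards each other is a standard device, used for instance in the sorting of monomials [10, Chapter 14] and in discrete convex analysis [8]. I am not aware of an earlier use of it for this theorem.

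Section 1 constructs the decomposition. Section 2 evaluates the inequalities on it and deduces the descriptions.

## 1. Convex combinations of minimum variance

### 1.1. Balanced sets

Call a set $Y\subseteq V$ *balanced* if, whenever $y,z\in Y$ and $y\prec_i z$,

$$y_i=z_i-1, \tag{1}$$

$$y_j=u_j\ \text{ or }\ z_j=\ell_j\qquad\text{for every } j>i. \tag{2}$$

In particular, every singleton is balanced. Call $Y$ a *support* of a point $x$ if $x$ is a convex combination of the points of $Y$ in which all weights are positive.

### 1.2. Existence of a balanced support

**Lemma 2.** *Every real point $x\in[\ell,u]$ has a balanced support.*

*Proof.* Among the convex combinations $x=\sum_{v\in V}\lambda_v v$, whose weight vectors form a nonempty compact set, choose one minimizing $\sum_{v}\lambda_v(av)^2$. Equivalently, minimize the variance of $av$. Let $Y=\{v:\lambda_v>0\}$.

Suppose that two points $y\prec_i z$ of $Y$ violate (1) or (2). If (1) fails, let $j=i$. Otherwise, let $j>i$ be an index at which (2) fails. With $e_j$ the $j$th unit vector, in both cases $y+e_j$ and $z-e_j$ belong to $V$, and $y+e_j\prec z$.

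Move the weight $\varepsilon=\min\{\lambda_y,\lambda_z\}$ from $y$ to $y+e_j$, and the same weight from $z$ to $z-e_j$. The new convex combination still equals $x$, and the objective changes by

$$\varepsilon\big[(ay+a_j)^2-(ay)^2+(az-a_j)^2-(az)^2\big]=2\varepsilon a_j\big[a(y+e_j)-az\big].$$

This is negative by Observation 1, contradicting minimality. □

## 2. Lexicographical polytopes

### 2.1. The inequalities of one bound

The inequalities are written as in [3]. For $k=1,\dots,n$, define the affine functions

$$A_k(x)=(x_k-s_k)+(u_k-s_k)\sum_{\substack{i<k\\ s_i>\ell_i}}\Bigg(\prod_{\substack{i<j<k\\ s_j>\ell_j}}(u_j-s_j+1)\Bigg)(x_i-s_i),$$

$$B_k(x)=(r_k-x_k)+(r_k-\ell_k)\sum_{\substack{i<k\\ r_i<u_i}}\Bigg(\prod_{\substack{i<j<k\\ r_j<u_j}}(r_j-\ell_j+1)\Bigg)(r_i-x_i).$$

For a fixed $k$, write $A_k(x)=\sum_{j\le k}c_j(x_j-s_j)$. All the $c_j$ are nonnegative, $c_k=1$, and $c_j=0$ when $j<k$ and $s_j=\ell_j$.

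**Lemma 3.** *If $y\in V$ and $y\prec_i s$ with $i<k$, then*

$$A_k(y)=c_i(y_i-s_i+1)+\sum_{j=i+1}^{k}c_j(y_j-u_j). \tag{3}$$

*Proof.* Since $y$ agrees with $s$ before coordinate $i$, equation (3) amounts to $c_i=\sum_{j=i+1}^k c_j(u_j-s_j)$. For $h<k$, put

$$\pi_h=(u_k-s_k)\prod_{h<j<k,\ s_j>\ell_j}(u_j-s_j+1).$$

Then $\pi_{k-1}=c_k(u_k-s_k)$, and $\pi_{j-1}-\pi_j=c_j(u_j-s_j)$ for $i<j<k$. So the sum telescopes to $\pi_i$, which equals $c_i$ because $s_i>y_i\ge\ell_i$. □

The inequalities at $x$ thus decide whether a whole balanced support of $x$ respects the bound $s$.

**Lemma 4.** *Let $Y$ be a balanced support of $x$. Then $A_k(x)\le0$ for all $k$ if and only if $y\preccurlyeq s$ for all $y\in Y$.*

*Proof.* Suppose that $y\preccurlyeq s$ for all $y\in Y$, and fix $k$ and $y\in Y$. If $y\prec_i s$ for some $i<k$, then every term of (3) is nonpositive. Otherwise $y$ agrees with $s$ before coordinate $k$, and $A_k(y)=y_k-s_k\le0$. Averaging over $Y$ gives $A_k(x)\le 0$.

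Suppose instead that the lexicographically greatest point $z$ of $Y$ satisfies $s\prec_k z$ for some $k$. Then $A_k(z)=z_k-s_k>0$. Any other point $y\in Y$ satisfies $y\prec_i z$ for some $i$.

- If $i\ge k$, then $y$ agrees with $s$ before coordinate $k$, and $y_k\ge z_k-1\ge s_k$ by (1). Hence $A_k(y)=y_k-s_k\ge0$.
- If $i<k$, then $y\prec_i s$, and $y_i=s_i-1$ by (1). Let $i<j\le k$ with $c_j\ne0$. We have $z_j=s_j>\ell_j$ if $j<k$, and $z_j>s_j\ge\ell_j$ if $j=k$. Either way, (2) forces $y_j=u_j$. Hence every term of (3) vanishes, and $A_k(y)=0$.

Since $z$ has positive weight, averaging over $Y$ gives $A_k(x)>0$. □

**Corollary 5.** *Let $Y$ be a balanced support of $x$. Then $B_k(x)\le0$ for all $k$ if and only if $r\preccurlyeq y$ for all $y\in Y$.*

*Proof.* Negation turns $y\prec_i z$ into $-z\prec_i-y$, so (1) and (2) show that $-Y$ is a balanced support of $-x$ in the box $[-u,-\ell]$. Replacing $(\ell,u,s,x)$ by $(-u,-\ell,-r,-x)$ turns $A_k(x)$ into $B_k(x)$. Apply Lemma 4. □

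### 2.2. Description of lexicographical polytopes

**Theorem 6.** *For all integer points $\ell\le u$ and all integer points $r,s\in[\ell,u]$,*

$$\begin{aligned}
P^{\preccurlyeq s}_{\ell,u}&=\{x\in\mathbb R^n:\ \ell\le x\le u,\ \ A_k(x)\le0\ \text{ for } k=1,\dots,n\},\\
P^{r\preccurlyeq}_{\ell,u}&=\{x\in\mathbb R^n:\ \ell\le x\le u,\ \ B_k(x)\le0\ \text{ for } k=1,\dots,n\},\\
P^{r\preccurlyeq s}_{\ell,u}&=\{x\in\mathbb R^n:\ \ell\le x\le u,\ \ A_k(x)\le0\ \text{ and }\ B_k(x)\le 0\ \text{ for } k=1,\dots,n\}.
\end{aligned}$$

*Proof.* By Lemma 4 and Corollary 5 applied to singletons, the integer points defining each polytope satisfy the corresponding inequalities. So do their convex combinations.

Conversely, let $x\in[\ell,u]$, and let $Y$ be a balanced support of $x$, given by Lemma 2. If all $A_k(x)\le0$, then $y\preccurlyeq s$ for every $y\in Y$, by Lemma 4. If all $B_k(x)\le0$, then $r\preccurlyeq y$ for every $y\in Y$, by Corollary 5. The set $Y$ is the same in both statements and $x\in\operatorname{conv}Y$, so the three reverse inclusions follow. □

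Comparing the three descriptions gives the intersection theorem of [3, 6].

**Corollary 7.** *Under the same hypotheses, $P^{r\preccurlyeq s}_{\ell,u}=P^{r\preccurlyeq}_{\ell,u}\cap P^{\preccurlyeq s}_{\ell,u}$.*
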